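# A sixth-root law for estimated optimal decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic search for decision trees aims at the global minimum of a penalized risk. Krasznahorkay asked how far the tree estimated from a sample lies from the theoretical one. We answer this in an example: one uniform predictor, a binary target with linear regression function, and the Gini index. With penalty $1/(6\ell^3)$ the theoretical optimum has $\ell$ leaves. Let $\ell\to\infty$, and let the sample size be $n\ge\ell^{3+\eta}$ for a fixed $\eta>0$.

If $n=o(\ell^6)$, the number of leaves of the smallest empirical optimum is asymptotically normal, given the design, with standard deviation of exact order $\ell n^{-1/6}$. If $n/\ell^6\to\infty$, it equals $\ell$ with probability tending to one. When $\ell$ leaves are prescribed and $\ell^5\le n=o(\ell^6)$, a cut away from the endpoints has an asymptotically normal error of exact order $n^{-1/6}$. In contrast, if $\ell$ is a power of two, greedy CART with high probability finds $\ell$ leaves and locates every cut within $O(n^{-1/3}\ln^{4/3}n)$.

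**Key Words and Phrases:** Decision trees, optimal trees, CART, cube-root asymptotics, central limit theorem

## 1. Introduction

Let $X$ be a predictor and $Y$ a binary target variable. A decision tree approximates the regression function

$$\pi(x)=\mathbb E(Y\mid X=x)$$

by a step function. The CART algorithm of Breiman et al. [4] chooses its cuts greedily and may miss the best tree. Following Chipman et al. [6], Krasznahorkay [10] proposed a Metropolis–Hastings search for the global optimum. That paper takes the distribution of $(X,Y)$ as known, and ends by asking what happens to the tree when only a sample is available.

We show a limit to what better search can achieve. In our example, with $\ell$ a power of two, the greedy and the optimal theoretical trees coincide and have $\ell$ leaves. CART recovers this tree from $\ell^{3+\eta}$ observations. The exact empirical optimum needs order $\ell^6$ observations even to have the right number of leaves.

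For a single cut the error has order $n^{-1/3}$ and a non-normal limit, by Bühlmann and Yu [5] and Banerjee and McKeague [2]. Boysen et al. [3] prove consistency and rates for penalized step fits, and Xu et al. [13] prove risk bounds for optimal trees. We know of no earlier determination of the fluctuations of the size or the cuts of an optimal tree with many leaves and a smooth regression function. In the ranges given in the abstract, they turn out to be normal and governed by $n^{-1/6}$.

The cuts behave like an elastic line in a Brownian potential. We borrow from Dembin et al. [7, 8] and Otto et al. [12] the idea of shifting the line together with the noise and applying concentration scale by scale. In those papers each point of the line has its own independent potential. Here all cuts share one potential and move across many cells. The closest analogue is the winding number of a polymer on a cylinder, for which Gu and Komorowski [9] proved a central limit theorem at positive temperature. Our exchange argument adapts the one for Monge path problems [1].

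Section 2 describes the example. Section 3 shows that the optimal number of leaves is almost additive, and Section 4 gives the Gaussian tools. The main theorem, on the number of leaves, is proved in Section 5. Section 6 treats the cuts and CART.

## 2. Decision trees

With one predictor in $(0,1]$, a tree $T$ defines a partition into intervals $(x,y]$, called cells. Every such partition comes from a tree. Let $|T|$ be the number of leaves.

**Definition 2.1.** For uniform $X$, the risk and the penalized risk are

$$R(T)=\sum_I\varphi(\pi_I)|I|,\qquad R_\alpha(T)=R(T)+\alpha|T|,$$

where $\pi_I$ is the average of $\pi$ on the cell $I$. The empirical versions $\hat R$ and $\hat R_\alpha$ use relative frequencies in place of $\pi_I$ and $|I|$. A cell without observations contributes zero.

We study the minimizers of the empirical risk, so the results do not depend on how the search is done. The convergence theorems of [10] are stated for $\alpha>\ln4$, where no cut pays for its penalty. To search for a large tree one takes a small $\alpha$ and multiplies $R_\alpha$ by a large inverse temperature.

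Throughout,

$$\varphi(p)=4p(1-p),\qquad \pi(x)=\frac14+\frac x2,\qquad \sigma^2(x):=\varphi(\pi(x))\in[3/4,1].$$

Then $R(T)=\int_0^1\sigma^2+\sum_I|I|^3/12$. Write

$$\alpha=\frac1{6\ell^3},\qquad h=\frac1\ell .$$

The minimizer of $R_\alpha$ has equal cells. Their number is $\ell$ if $\ell$ is an integer, and a neighbouring integer otherwise.

Put $L=\ln n$ and $\omega(w)=\sqrt{wL/n}+L/n$. The design points $x_1<\dots<x_n$ are fixed. We assume that their empirical measure $F_n$ satisfies

$$\big|F_n(I)-|I|\big|\le C_0\,\omega(|I|)\quad\text{for every interval }I. \tag{1}$$

This holds for $x_i=i/n$. By Bernstein's inequality it also holds, with probability tending to one, for an independent uniform sample. Our results then apply conditionally on the design. The labels $y_i\in\{0,1\}$ are independent with means $\pi(x_i)$.

We always assume that

$$\ell\to\infty,\qquad n\ge\ell^{3+\eta}\quad\text{for a fixed }\eta>0, \tag{2}$$

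and that $n$ is large enough. Positive constants $c,C$ depend only on $\eta$ and $C_0$, unless stated otherwise. Define

$$\kappa=h^{3/2}\sqrt{L/n},\qquad \delta=\kappa+n^{-3/4}L+\ell L/n,\qquad b=h^2n^{1/3},\qquad s=b^{-1/2}=\ell n^{-1/6}.$$

Here $\kappa$ will bound the noise in one cell, and $\delta$ the error of a Gaussian approximation per unit length. On an interval of length $b$ the noise changes the optimal number of cells by about one. By (2),

$$L/n\le\kappa,\qquad \kappa L^2=o(h^3),\qquad \kappa L^2+\lambda\delta=o(h^4/\lambda)\ \text{ uniformly for }\lambda\le\min(2b,1). \tag{3}$$

To check the last relation for $n\le\ell^6$, use $b\kappa/h^4=(\ell^3/n)^{1/6}L^{1/2}$, $b^2/h^4=n^{2/3}$ and $\kappa\le n^{-3/4}L$. For $n\ge\ell^6$, use $\kappa/h^4\le n^{-1/12}L^{1/2}$ and $h^4\ge n^{-2/3}$.

## 3. Optimal partitions of the sample

Let $z_i=2y_i-1/2=x_i+\varepsilon_i$. The $\varepsilon_i$ are bounded and centred, with variances $\sigma^2(x_i)$. Let $\bar z_I$ be the mean of the $z_i$ with $x_i\in I$, and put

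$$r(I)=\frac1n\sum_{x_i\in I}\big[(z_i-\bar z_I)^2-\varepsilon_i^2\big],\qquad W_n(t)=\frac1n\sum_{x_i\le t}\varepsilon_i .$$

Up to a term not depending on $T$, we have $\hat R(T)=\sum_I r(I)$.

For a function $V$ and an interval $I=(x,y]$ with midpoint $m$, write $V(I)=V(y)-V(x)$ and

$$N_V(I)=2\int_I(u-m)\,dV(u)=|I|\big(V(x)+V(y)\big)-2\int_IV(u)\,du. \tag{4}$$

Expanding the squares gives

$$r(I)=\frac{|I|^3}{12}+N_{W_n}(I)+\int_I(u-m)^2\,(dF_n-du)-q(I),\qquad q(I)=F_n(I)(\bar z_I-m)^2. \tag{5}$$

Let $W$ be a centred Gaussian process with independent increments and $\operatorname{Var}W(t)=n^{-1}\int_0^t\sigma^2$.

**Lemma 3.1.** *The labels can be coupled with $W$ so that the following hold for all intervals $I$ on an event $\Omega$ of probability at least $1-n^{-10}$. We have $|W_n(I)|+|W(I)|\le C\omega(|I|)$ and $q(I)\le CL/n$. Moreover, uniformly in $I$,*

*(a) $r(I)=|I|^3/12+o(\max(|I|,h)^3)$;*

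*(b) $r(I)=|I|^3/12+N_W(I)+O(h\delta)$ and $N_W(I)=O(\kappa)$, if $|I|\le4h$;*

*(c) $\bar z_I=m+o(h)$, if $|I|\ge h/25$.*

**Proof.** The bounds on the increments follow from (1), Hoeffding's inequality, the reflection principle and a union bound.

Use Skorokhod's embedding of the sums of the $\varepsilon_i$ in a Brownian motion $B$. The time steps are independent exit times from intervals of length 2. They have means $\sigma^2(x_i)$ and a uniformly bounded exponential moment. By Bernstein's inequality and (1), the time used up to $t$ is $n\int_0^t\sigma^2+O(\sqrt{nL})$ for all $t$, with the required probability. Put $W(t)=n^{-1}B(n\int_0^t\sigma^2)$. The Brownian modulus of continuity gives $\sup|W_n-W|\le Cn^{-3/4}L$.

Integration by parts shows that the integral in (5) is $O(|I|^2\omega(|I|))$, and that $F_n(I)|\bar z_I-m|\le C\omega(|I|)$. If $|I|\ge C_1L/n$ with $C_1$ large, then $F_n(I)\ge|I|/2$, which gives the bound on $q$ and (c). For shorter intervals, $q(I)\le CF_n(I)\le CL/n$. Now (a) and (b) follow from (3)–(5). ∎

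**Definition 3.1.** For $a>0$, a partition of an interval $J$ is *$a$-optimal* if it minimizes $\sum_I(r(I)+a)$. The minimum is $\Phi_a(J)$, and $K_a(J)$ is the least number of cells of an $a$-optimal partition. Put $K=K_\alpha$ and $\hat\ell=K(0,1]$.

Thus $\hat\ell$ is the number of leaves of the smallest minimizer of $\hat R_\alpha$. The variable $K_a(J)$ is at most $n$ and depends only on the labels in $J$. It is the right derivative of the concave function $a\mapsto\Phi_a(J)$. If an $a$-optimal partition has $k$ cells, then

$$K_{a''}(J)\le k\le K_{a'}(J)\qquad\text{for }a'<a\le a''. \tag{6}$$

**Lemma 3.2.** *On $\Omega$ the following hold for all $a\in[\alpha/2,2\alpha]$.*

*(a) The cells of an $a$-optimal partition have length at most $2h$. If there are at least two cells, their lengths are at least $h/25$.*

*(b) Let $y\le y'$. Suppose that $(x,y]$ and $(x,y']$ have $a$-optimal partitions with $k$ and $k'$ cells, and that $1\le j<k-k'$. Then they also have $a$-optimal partitions with $k-j$ and $k'+j$ cells, respectively.*

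*(c) For $x<y<y'$ we have $K_a(x,y]\le K_a(x,y']+1$ and*

$$\big|K_a(x,y']-K_a(x,y]-K_a(y,y']\big|\le3. \tag{7}$$

**Proof.** (a) Note that $h^3/12\le a\le h^3/3$. Halving a cell of length $w\ge2h$ gains $(1+o(1))w^3/16>a$. Merging neighbours of lengths $w,w'\le2h$ costs

$$ww'(w+w')/4+o(h^3)\le2h^2w+o(h^3),$$

and this must be at least $a$.

(b) Let $t_0<\dots<t_k$ and $t'_0<\dots<t'_{k'}$ be the endpoints of the cells. Since $t_j>t'_0$ and $t_{k'+j}<t'_{k'}$, there is $i<k'$ with

$$t'_i\le t_{i+j}<t_{i+j+1}\le t'_{i+1}.$$

These four points bound three consecutive intervals $I_-,I,I_+$. The interval $I$ is a cell of the first partition, and is neither its first nor its last.

We claim that $\bar z_{I_+}\ge\bar z_I$ if $I_+$ contains observations. If $|I_+|\ge h/25$, this follows from Lemma 3.1(c). Otherwise $I_+$ is a proper part of the next cell $I'$, and $\bar z_{I'}>\bar z_I$. Moving $I_+$ from $I'$ to $I$, with both fitted values kept, cannot decrease the sum of squares. Hence $\bar z_{I_+}\ge(\bar z_I+\bar z_{I'})/2$, which proves the claim. Likewise $\bar z_{I_-}\le\bar z_I$.

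Let $\mu$ be the mean over $I_-\cup I\cup I_+$. If $\mu\le\bar z_I$, the value $\bar z_I$ fits the data in $I_+$ at least as well as $\mu$. Fitting $\mu$ on $I_-\cup I$ and $\bar z_I$ on $I\cup I_+$ then shows that

$$r(I_-\cup I)+r(I\cup I_+)\le r(I_-\cup I\cup I_+)+r(I).$$

The case $\mu\ge\bar z_I$ is symmetric. Therefore the partitions

$$(t'_0,\dots,t'_i,t_{i+j+1},\dots,t_k),\qquad (t_0,\dots,t_{i+j},t'_{i+1},\dots,t'_{k'})$$

together cost no more than the original pair. So both are $a$-optimal.

(c) If the first inequality failed, (b) with $j=1$ would contradict the minimality of $K_a(x,y]$. The same inequality holds for nested intervals with a common right endpoint, by symmetry.

Take an $a$-optimal partition of $(x,y']$ with $k=K_a(x,y']$ cells, and let $t_i<y\le t_{i+1}$. Every run of its cells is a smallest $a$-optimal partition of its union. Hence $i-1\le K_a(x,y]\le i+2$ and $k-i-2\le K_a(y,y']\le k-i+1$. Adding gives (7). ∎

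## 4. Partitions in Gaussian noise

We use two standard facts (see [11]). If $G$ is the finite infimum of a separable Gaussian process, with arbitrary means and variances at most $v$, then

$$\mathbb P(|G-\mathbb EG|>t)\le2e^{-t^2/(2v)}. \tag{8}$$

If $g(0)=0$ and $\|g\|^2:=n\int(g')^2/\sigma^2<\infty$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb P(W\in S)\ge e^{-\|g\|^2}\,\mathbb P(W+g\in S)^2 \tag{9}$$

for every measurable set $S$ of paths.

Fix an interval $J$ of length $\lambda\ge10h$.

**Lemma 4.1.** *Let $\psi:J\to J$ be continuous and piecewise linear, with $|\psi'-1|\le\theta\le1/2$ and $|\psi(x)-x|\le\theta$. There is a process $W'$, whose increments on $J$ have the law of those of $W$, such that with probability $1-O(n^{-10})$*

$$|N_W(\psi I)-N_{W'}(I)|\le C\theta\kappa\qquad\text{for all }I\subset J\text{ with }|I|\le4h .$$

**Proof.** Let $\rho=(\sigma\circ\psi)\sqrt{\psi'}/\sigma=1+O(\theta)$, and put $dW'=\rho^{-1}d(W\circ\psi)$. This process has the required law. The difference $W\circ\psi-W'$ has independent increments with variance density $O(\theta^2/n)$. With the stated probability, its increments over all intervals of length at most $4h$ are $O(\theta\omega(h))$, and those of $W'$ are $O(\omega(h))$.

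Let $m,m'$ be the midpoints of $I,\psi I$. Then $N_W(\psi I)=2\int_I(\psi(u)-m')\,d(W\circ\psi)$. On $I$, the function $\psi(u)-m'-(u-m)$ has supremum norm and variation $O(\theta h)$. Integration by parts gives the bound $C\theta h\omega(h)\le C\theta\kappa$. ∎

Call an integer $k$ *admissible* if $\lambda/(2h)\le k\le25\lambda/h$. Call a partition *regular* if its cells have length at most $3h$. We allow cells of length zero here, so that minima are attained. Define

$$e_k(w)=\frac{(w-\lambda/k)^2(w+2\lambda/k)}{12}=\frac{w^3}{12}-\frac{(\lambda/k)^2w}{4}+\frac{(\lambda/k)^3}{6},$$

$$H_k(P)=\sum_{I\in P}\big(e_k(|I|)+N_W(I)\big).$$

Let $G_k$ be the minimum of $H_k$ over regular partitions of $J$ with $k$ cells. Let $G_k^*$ be its minimum over all regular partitions of $J$. Both are at most $4\sup|W|$ in absolute value. So events of probability $O(n^{-10})$ contribute $O(n^{-5})$ to their expectations, which is negligible below.

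Put $\gamma=h^4/\lambda$. For every regular partition,

$$\operatorname{Var}H_k(P)\le3\lambda h^2/n=3\gamma^2(\lambda/b)^3. \tag{10}$$

**Lemma 4.2.** *Let $k$ be admissible. On $\Omega$, every cell of a partition attaining $G_k$ or $G_k^*$ has length $\lambda/k+O(L\sqrt{\kappa/h})$. If $k+1$ is also admissible, then*

$$|\mathbb EG_{k+1}-\mathbb EG_k|+|\mathbb EG^*_{k+1}-\mathbb EG^*_k|\le C\kappa L^2 .$$

**Proof.** Let the minimizer have $k'$ cells, so that $k'\ge k/75$. Comparison with $k$ equal cells and the convexity of $e_k$ give $k'e_k(\lambda/k')\le C(k+k')\kappa$. Hence the average length is $\lambda/k+O(\sqrt{\kappa/h})$.

Take a run of $j$ consecutive cells, with lengths $w_i$ and average length $\bar w$. Comparison with $j$ equal cells on their union gives

$$\frac{\bar w}{6}\sum_i(w_i-\bar w)^2\le\frac1{12}\sum_i(w_i^3-\bar w^3)\le Cj\kappa .$$

So the average over either half of the run differs from $\bar w$ by $O(\sqrt{\kappa/\bar w})$. Any single cell is reached by $O(L)$ halvings. The averages stay above $h/30$, because $L\sqrt{\kappa/h}=o(h)$. This proves the first assertion. In particular, $e_k(|I|)=O(\kappa L^2)$ for every cell.

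Let $\psi$ be the affine contraction of $J$ onto its initial part $J'$ of length $\lambda k/(k+1)$. Apply Lemma 4.1 with $\theta=1/(k+1)$, and note that

$$e_{k+1}(|\psi I|)=\Big(\frac k{k+1}\Big)^3e_k(|I|).$$

The next two comparisons hold with probability $1-O(n^{-10})$.

First, map a minimizer of $G_k(W')$ by $\psi$ and append the cell $J\setminus J'$. This gives $G_{k+1}(W)\le G_k(W')+C\kappa$.

Second, take a minimizer of $G_{k+1}(W)$ and move its last cut to the right endpoint of $J'$. By the first assertion this costs $O(\kappa L^2)$. Delete the last cell and apply $\psi^{-1}$. The result is regular, and each of its $O(k)$ terms changes by $O(\kappa L^2/k)$. This gives $G_k(W')\le G_{k+1}(W)+C\kappa L^2$.

Both comparisons apply to $G^*$ as well. Taking expectations finishes the proof. ∎

**Lemma 4.3.** *Let $n\le\ell^6$. Fix $\epsilon\in(0,1]$ and $\zeta>0$, and let $\lambda=\epsilon b$ and $k=\lambda/h+O(1)$. The following holds with probability at least $1-Ce^{-c\zeta^4/\epsilon^3}-o(1)$. For every regular partition $P=(t_0,\dots,t_k)$ with $H_k(P)\le G_k+c\zeta^2\gamma$, the displacements $u_i=t_i-t_0-i\lambda/k$ satisfy*

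$$|u_i-u_j|\le C\zeta h\,(|i-j|/k)^{1/4}+o(h)\qquad(0\le i,j\le k).$$

*The constants $c,C$ do not depend on $\epsilon$ or $\zeta$.*

**Proof.** Here $k$ grows at least as a power of $n$. Also $\gamma\sim h^3/k$ and $\kappa\le C\gamma\sqrt{L/k}$. On $\Omega$, a partition as in the statement therefore has

$$\sum_Ie_k(|I|)\le Ck\kappa+c\zeta^2\gamma=o(h^3).$$

In particular, all its cells have length $(1+o(1))h$.

Put $\bar w=\lambda/k$. For any partition with $k$ cells, let $w(x)$ be the length of the cell containing $x$, and define

$$U(y)=\frac1{2\bar w^2}\int_{t_0}^y\big(w(x)^2-\bar w^2\big)\,dx .$$

We have $w^3-\bar w^2w=2\bar w^2(w-\bar w)+12e_k(w)$. So the partitions in the statement satisfy $U(t_i)=u_i+o(h)$ and $\sup|U'|=o(1)$.

Let $D$ be a dyadic subinterval of $J$ of length $\lambda2^{-d}$, where $2^d\le k$. Let $f_D$ be the nonnegative tent function on $D$ with slopes $\pm1$, and put $V_D=\int U'f_D'$. Set $v=\zeta h2^{-d/4}$. Let $G_D$ be the infimum of $H_k$ over the partitions that have $k$ cells of length at most $2h$ and satisfy $V_D\ge v$. We may assume that such partitions exist.

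Apply to them the map $\psi(x)=x-\theta f_D(x)$, where $\theta=c_1v/|D|$ and $c_1$ is a small constant. Since $\theta=O(\zeta k^{-1/4})$, their images are regular. Expanding the cubes shows that $\sum_Ie_k(|I|)$ changes by at most

$$-\tfrac12\theta\bar w^2V_D+C\theta^2h^2|D|\le-\Gamma_d,\qquad \Gamma_d:=c_2\zeta^2\gamma2^{d/2}.$$

The total error in Lemma 4.1 is at most $Ck\theta\kappa\le C\zeta2^{3d/4}\gamma\sqrt{L/k}=o(\Gamma_d)$. Hence $\mathbb EG_k\le\mathbb EG_D-\Gamma_d/2$. By (8) and (10),

$$\mathbb P(G_D\le G_k+\Gamma_d/4)\le4\exp(-c\zeta^42^d/\epsilon^3).$$

The case $V_D\le-v$ is symmetric. Sum over all $D$. With the stated probability, every partition in the statement has $|V_D|\le\zeta h2^{-d/4}$ for all these $D$.

The number $V_D/2$ is the value of $U$ at the midpoint of $D$ minus the average of its values at the endpoints. Expand the interpolant of $U$ on the finest dyadic grid in tent functions. The linear part and the interpolation error are $o(h)$. Therefore

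$$|U(x)-U(y)|\le C\zeta h\sum_d2^{-d/4}\min\Big(1,\frac{2^d|x-y|}{\lambda}\Big)+o(h)\le C\zeta h\Big(\frac{|x-y|}\lambda\Big)^{1/4}+o(h).$$

Take $x=t_i$ and $y=t_j$. ∎

## 5. The number of leaves under a penalty

We first study one short interval $J$ of length $\lambda\ge10h$. Let $k_0$ be an integer nearest to $\lambda/h$, and put $p(k)=\lambda^3/(12k^2)+\alpha k$. For admissible $k$,

$$c\gamma(k-\lambda/h)^2\le p(k)-p(\lambda/h)\le C\gamma(k-\lambda/h)^2. \tag{11}$$

On $\Omega$, the number $k=K(J)$ is admissible by Lemma 3.2(a). By Lemma 3.1(b), it satisfies

$$p(k)+G_k\le p(k')+G_{k'}+C\lambda\delta\qquad\text{for all admissible }k'. \tag{12}$$

**Lemma 5.1.** *Let $10h\le\lambda\le\min(2b,1)$. There is a constant $j_0$ such that*

$$\mathbb P\big(\Omega,\ |K(J)-k_0|=j\big)\le8\exp\big(-cj^4(b/\lambda)^3\big)\qquad(j\ge j_0).$$

*If $\lambda/h$ is an integer, this holds for all $j\ge1$.*

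**Proof.** Let $K(J)=k$ with $|k-k_0|=j$. By (11), $p(k)-p(k_0)\ge cj^2\gamma$. By Lemma 4.2 and (3),

$$|\mathbb EG_k-\mathbb EG_{k_0}|+\lambda\delta=o(j\gamma).$$

So (12) forces $G_k$ or $G_{k_0}$ to differ from its mean by at least $cj^2\gamma/4$. Apply (8) and (10). ∎

The lower bound on the variance rests on the fact that deviations of every fixed size do occur.

**Lemma 5.2.** *Let $n\le\ell^6$. There is a constant $\epsilon\in(0,1]$ with the following property. For every integer $A\ge1$ there is $c_A>0$ such that, for large $n$ and all $J$ of length $\epsilon b$,*

$$\mathbb P(|K(J)-k_0|>A)\ge c_A .$$

**Proof.** We add to the noise a periodic function that favours $k_1=k_0+A+1$ cells. Measure positions from the left endpoint of $J$, and put $w_1=\lambda/k_1$. Below, $k$ ranges over the integers with $|k-k_0|\le A$. Each of the following three events can be given probability at least $0.9$.

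(i) A minimizer of $G_{k_1}$ has all its cuts within $w_1/8$ of $w_1\mathbb Z$. For this, use Lemma 4.3, choosing first $\zeta$ and then $\epsilon$ small. These choices do not depend on $A$.

(ii) For all $k$, we have $p(k_1)+G_{k_1}+\gamma\le p(k)+G_k+B\gamma$. This holds for a large constant $B$, by Lemma 4.2, (3), (8), (10) and (11).

(iii) For all $k$, every regular partition with $k$ cells and $H_k\le G_k+B\gamma$ satisfies the conclusion of Lemma 4.3, for a large constant $\zeta$.

Let $\chi:\mathbb R\to[0,1]$ be a Lipschitz function of period 1. Take it to be 0 within distance $1/8$ of the integers, and 1 at distance at least $1/4$ from them. For a constant $\Lambda$, put

$$g(x)=\frac{\Lambda\gamma}{\lambda}\chi(x/w_1)\ \text{ on }J,\qquad g=0\ \text{ elsewhere}.$$

Then $\|g\|^2\le C\Lambda^2/\epsilon^3$. By (4), replacing $W$ by $W+g$ adds to the cost of a partition $P$ the common constant $-2\int g$ and the term

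$$Q(P)=\sum_i(t_{i+1}-t_{i-1})\,g(t_i)\ge0,$$

where the sum is over the cuts. For the partition in (i), $Q=0$.

We claim that for large $\Lambda$, on the events (i)–(iii),

$$p(k)+G_k(W+g)\ge p(k_1)+G_{k_1}(W+g)+\gamma\qquad\text{for all }k. \tag{13}$$

Suppose that this fails for some $k$, and let $P$ attain $G_k(W+g)$. By (i) and (ii),

$$H_k(P)+Q(P)\le G_k+B\gamma,$$

where $H_k$ and $G_k$ refer to $W$. Hence $Q(P)\le B\gamma$, and (iii) applies to $P$.

The sequence $\phi_i=t_i/w_1-i$ runs from $0$ to $k_1-k\ge1$. By (iii), the cells have length $(1+o(1))h$, and

$$|\phi_i-\phi_j|\le C'(|i-j|/k)^{1/4}+o(1),$$

with $C'$ independent of $\Lambda$. So a fixed positive fraction of the indices have $\phi_i\in[1/4,3/4]$. It follows that $Q(P)\ge c'\Lambda\gamma$, with $c'>0$ independent of $\Lambda$. This is a contradiction for $\Lambda>B/c'$, and (13) is proved.

By (9), the inequalities (13) hold for $W$ itself with probability bounded away from zero. Since $\lambda\delta=o(\gamma)$, (12) then excludes $|K(J)-k_0|\le A$ on $\Omega$. ∎

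We now come to the main result.

**Theorem 5.1.** *In the example of Section 2, assume (1) and (2).*

*(a) If $n=o(\ell^6)$, then*

$$c\,\ell^2n^{-1/3}\le\operatorname{Var}\hat\ell\le C\,\ell^2n^{-1/3},\qquad \frac{\hat\ell-\mathbb E\hat\ell}{\sqrt{\operatorname{Var}\hat\ell}}\xrightarrow{d}N(0,1).$$

*In particular, $\max_k\mathbb P(\hat\ell=k)\to0$.*

*(b) If $\ell^5\le n=o(\ell^6)$, then $\mathbb E\hat\ell=\ell+o(\ell n^{-1/6})$.*

*(c) If $\ell$ is an integer and $n/\ell^6\to\infty$, then $\mathbb P(\hat\ell=\ell)\to1$.*

**Proof.** Part (c) follows from Lemma 5.1 with $\lambda=1$, because $b^3=n/\ell^6$.

Now let $n=o(\ell^6)$, so that $s\to\infty$. For use in Section 6, we prove (a) and (b) for $K(J)$, where $J$ is any interval whose length $\lambda$ is bounded away from zero. Put $Z(I)=K(I)-\mathbb EK(I)$.

*Upper bound.* By Lemmas 5.1 and 3.2(a), $\|Z(I)\|_4\le C$ whenever $|I|\le2b$. For adjacent intervals $I$ and $I'$, the variables $Z(I)$ and $Z(I')$ are independent, and (7) gives

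$$\|Z(I\cup I')-Z(I)-Z(I')\|_4\le C. \tag{14}$$

Let $v_d$ and $m_d$ be the suprema of $\|Z(I)\|_2$ and $\|Z(I)\|_4$ over $|I|\le2^db$. Then

$$v_{d+1}\le\sqrt2\,v_d+C,\qquad m_{d+1}\le(2m_d^4+6v_d^4)^{1/4}+C\le2^{1/4}m_d+2v_d+C .$$

Both sequences are therefore $O(2^{d/2})$. Thus, for every interval $I$,

$$\|Z(I)\|_4\le C\big(1+s^2|I|\big)^{1/2}. \tag{15}$$

*Lower bound.* Choose at least $c\lambda s^2$ disjoint intervals $I\subset J$ of length $\epsilon b$. Let $f_I$ be the conditional expectation of $K(J)$ given the labels in $I$. The centred $f_I$ are orthogonal projections of $Z(J)$ on mutually orthogonal subspaces. Hence $\operatorname{Var}K(J)\ge\sum_I\operatorname{Var}f_I$.

Apply (7) at both endpoints of $I$, and use independence. Outside an event of probability $o(1)$, the variable $f_I$ is within 7 of $K(I)$ plus a deterministic number. Let $k_0$ be nearest to $|I|/h$. By Lemma 5.1 there is a constant integer $A_0$ such that $|K(I)-k_0|\le A_0$ with probability at least $1/2$. By Lemma 5.2, $|K(I)-k_0|>A_0+15$ with probability bounded away from zero. So $\operatorname{Var}f_I\ge c$, and $\operatorname{Var}K(J)\ge c\lambda s^2$.

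*Normality.* Divide $J$ into $M$ equal parts $J_i$, where $M\to\infty$ and $M=o(s)$. By (14), $Z(J)$ differs from $\sum_iZ(J_i)$ by $o(s)$ in $L^4$. The summands are independent, and (15) gives

$$\sum_i\mathbb EZ(J_i)^4\le Cs^4/M .$$

Lyapunov's theorem proves (a).

*The mean.* Suppose that $n\ge c\ell^5$. Then

$$\kappa L^2/h^4=o(s),\qquad \delta/h^4=o(s^2).$$

Let $a_k=(\lambda/k)^3/6$ for integers $k=(1+o(1))\lambda\ell$. Lemmas 3.1(b), 3.2(a) and 4.2 give

$$\mathbb E\Phi_{a_k}(J)=\tfrac14\lambda(6a_k)^{2/3}+\mathbb EG_k^*+O(\delta).$$

The derivative of $a\mapsto\lambda(6a)^{2/3}/4$ at $a_k$ is $k$. Put $j=\lceil\sqrt{\delta/h^4}\,\rceil=o(s)$, and note that $a_k-a_{k+j}\ge cjh^4$. By Lemma 4.2,

$$\frac{\mathbb E\Phi_{a_k}(J)-\mathbb E\Phi_{a_{k+j}}(J)}{a_k-a_{k+j}}=k+O\Big(j+\frac{\kappa L^2}{h^4}+\frac{\delta}{jh^4}\Big)=k+o(s).$$

By concavity, this quotient bounds $\mathbb EK(J)$ from above when $k=\lceil\lambda\ell\rceil$. It bounds it from below when $k+j=\lfloor\lambda\ell\rfloor$. Therefore

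$$\mathbb EK(J)=\lambda\ell+o(s), \tag{16}$$

which proves (b). ∎

## 6. The cut points

Prescribing the correct number of leaves does not remove the fluctuations. For an integer $\ell$, let $\hat t_1<\dots<\hat t_{\ell-1}$ be the cuts of any minimizer of $\hat R$ among partitions into $\ell$ cells. The theoretical cuts are the points $k/\ell$.

**Theorem 6.1.** *In the example of Section 2, assume (1), $\ell^5\le n=o(\ell^6)$ and $k/\ell\to x\in(0,1)$. There are numbers $\nu_n$, determined by the design and bounded between two positive constants depending on $x$ and $C_0$, such that*

$$\frac{n^{1/6}(\hat t_k-k/\ell)}{\nu_n}\xrightarrow{d}N(0,1).$$

**Proof.** Put

$$\xi_1=Z(0,k/\ell]/s,\qquad \xi_2=Z(k/\ell,1]/s .$$

These variables are independent. By the proof of Theorem 5.1, they are asymptotically normal, with variances between positive constants. It suffices to show that

$$n^{1/6}(\hat t_k-k/\ell)=x\xi_2-(1-x)\xi_1+o_{\mathbb P}(1). \tag{17}$$

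For fixed real $\tau$, let $a(\tau)=1/(6(\ell+\tau s)^3)$. The estimates (14)–(16) apply to this penalty, with $\ell+\tau s$ in place of $\ell$. We first show that the change of penalty has an almost deterministic effect.

The difference $\Delta(I)=K_{a(\tau)}(I)-K(I)$ has constant sign. Divide an interval $J$ of length bounded away from zero into $M$ parts as before. By (7) and (16), $\sum_i\mathbb E|\Delta(J_i)|=O(s)$. Hölder's inequality and (15) give

$$\sum_i\operatorname{Var}\Delta(J_i)\le\Big(2\sum_i\mathbb E|\Delta(J_i)|\Big)^{2/3}\big(Cs^4/M\big)^{1/3}=o(s^2).$$

Hence $\operatorname{Var}\Delta(J)=o(s^2)$. Also, by (14) and (15), moving an endpoint of $J$ by $o(1)$ changes $Z(J)$ by $o_{\mathbb P}(s)$. With (16) we obtain, for fixed $\tau$ and $v$,

$$K_{a(\tau)}(0,1]=\ell+s\big(\xi_1+\xi_2+\tau+o_{\mathbb P}(1)\big), \tag{18}$$

$$K_{a(\tau)}(0,k/\ell+vn^{-1/6}]=k+s\big(\xi_1+x\tau+v+o_{\mathbb P}(1)\big). \tag{19}$$

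Next, work on $\Omega$, and suppose that $a_-<a_+$ in $[\alpha/2,2\alpha]$ satisfy $K_{a_+}(0,1]<\ell<K_{a_-}(0,1]$. Let $\hat a\in(a_-,a_+]$ be the least penalty with $K_{\hat a}(0,1]\le\ell$. There are $\hat a$-optimal partitions with at most $\ell$ cells and with more than $\ell$ cells. By Lemma 3.2(b), there is one with exactly $\ell$ cells.

So the partition with cuts $\hat t_i$ is $\hat a$-optimal, and so is its restriction to $(0,\hat t_k]$. By (6) and Lemma 3.2(c),

$$\hat t_k\ge y\ \Rightarrow\ K_{a_+}(0,y]\le k+1,\qquad \hat t_k\le y\ \Rightarrow\ K_{a_-}(0,y]\ge k-1. \tag{20}$$

Fix $\beta>0$. Relations (18) and (19) hold simultaneously on any finite grid of mesh $\beta$, and $\xi_1,\xi_2$ are tight. Thus, with probability arbitrarily close to one, we can take $a_\pm=a(\tau_\pm)$ with grid points $\tau_\pm$ within $2\beta$ of $-(\xi_1+\xi_2)$. Then (19) and (20) place $n^{1/6}(\hat t_k-k/\ell)$ within $4\beta$ of $-\xi_1+x(\xi_1+\xi_2)$. This proves (17). ∎

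We compare this with CART. It cuts each cell at a point that minimizes the empirical risk of the two parts, down to any depth at least $\log_2\ell$. It then prunes to the rooted subtree with the least $\hat R_\alpha$. The proof of the next statement is a uniform version of the cube-root argument for one cut [2, 5].

**Theorem 6.2.** *In the example of Section 2, assume (1) and (2), and let $\ell=2^d$. With probability at least $1-n^{-10}$, the pruned CART tree has exactly $\ell$ leaves, and its cuts satisfy*

$$\max_k|t_k-k/\ell|\le Cn^{-1/3}\ln^{4/3}n .$$

**Proof.** Work on $\Omega$. Let $I$ be any interval with length $w\ge h/2$ and midpoint $m$. Use (5) to compare the cuts $m+v$ and $m$.

The cubic terms differ by $wv^2/4$. By (4), the noise terms differ by

$$w\big(W_n(m+v)-W_n(m)\big)-vW_n(I)=O(w\,\omega(|v|)).$$

In each design integral, the domain changes by an interval of length $|v|$, and the integrand changes by $O(w|v|)$ in supremum norm and variation. So these terms also differ by $O(w\,\omega(|v|))$. Finally, $q=O(L/n)$.

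The best cut therefore satisfies $wv^2\le Cw\,\omega(|v|)+CL/n$. This gives $|v|\le C\rho$, where $\rho=(L/n)^{1/3}=o(h)$.

By induction, the cells at depth $j\le d+1$ have length $2^{-j}+O(\rho)$. The error of a new cut exceeds the largest earlier error by at most $C\rho$. So the cuts of the tree of depth $d$ have errors at most $Cd\rho$.

It remains to identify the pruned tree. Subtract $h^2|I|/4$ from the cost of each leaf $I$, which changes the total by a constant. By Lemma 3.1(a), a leaf of length $w$ then costs

$$(w-h)^2(w+2h)/12+o(\max(w,h)^3).$$

At depth $d$ this is $o(h^2w)$. At any other depth, $w\ge(2-o(1))h$ or $w\le(1/2+o(1))h$, and the cost is at least $ch^2w$. In any subtree, the leaves at other depths cover a union of cells of depth $d$, and replacing them by those cells lowers the cost. Hence pruning returns the tree of depth $d$. ∎

## 7. Discussion

In this example, exact optimization makes the estimated tree less like the theoretical one. For instance, take $\ell=2^d$ and $n=\ell^5$. With high probability, CART finds the right number of leaves and places every cut within a vanishing fraction of a cell. The penalized optimum misses the number of leaves by order $\ell^{1/6}$. The optimum with $\ell$ leaves misplaces its middle cut by order $\ell^{1/6}$ cells. These errors belong to the optimum itself, so faster convergence of the search cannot reduce them.

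The results concern the structure of the tree and make no claim about prediction error. The success of CART also uses the fact that the greedy and the optimal theoretical trees coincide here.

We have not proved that the normalized variances converge, and we have not located $\mathbb E\hat\ell$ to within a standard deviation when $n=o(\ell^5)$. Other regression functions, several predictors and sampling at a positive temperature remain to be studied.
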